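# Sharp step-size conditions for the two step proximal point algorithm for pseudomonotone equilibrium problems on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the two step proximal point algorithm with prescribed step-sizes $\alpha_n$ for bifunctions that are geodesic convex and lower semicontinuous in the second argument and upper hemicontinuous in the first. Strong pseudomonotonicity is weakened to pseudomonotonicity and solvability, and the Lipschitz-type condition to its analogue for an arbitrary concave modulus of continuity $\omega$. For non-increasing step-sizes, the algorithm converges for all such problems on all Hadamard manifolds if and only if $\sum\alpha_n^2=\infty$ and $\sum\rho^2(L\alpha_n)<\infty$ for every $L>0$, where $\rho(s)=\max\{t\in[0,1]:t\le s\omega(t)\}$. The first condition is necessary on every manifold containing a flat disc, and the second on every manifold of dimension at least two. For strongly pseudomonotone bifunctions and vanishing non-summable step-sizes, we replace the Lipschitz-type condition by a weaker one which every continuous bifunction on a compact set satisfies.

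2020 *Mathematics Subject Classification.* 49J40, 65K15, 47J25, 90C33.

*Key words and phrases.* Equilibrium problems, Two step proximal point algorithm, Pseudomonotonicity, Modulus of continuity, Hadamard manifolds.

## 1. INTRODUCTION

Optimization problems, saddle point problems, variational inequalities and Nash games can all be written as equilibrium problems [5]. The two step proximal algorithm, which goes back to Popov [17], solves them using one new section $f(y_n,\cdot)$ of the bifunction per iteration. Lyashko and Semenov [13] proved its convergence for pseudomonotone bifunctions satisfying the Lipschitz-type condition of Mastroeni [14], with a step-size depending on the constants in that condition. Hieu [12] used vanishing non-summable step-sizes, which need no such constants, but assumed strong pseudomonotonicity.

On Hadamard manifolds, existence of solutions was studied by Colao et al. [8] and the extragradient method by Cruz Neto et al. [9]. Al-Homidan, Ansari and Islam [1, Theorem 4.7] extended Hieu's theorem to this setting. Pseudomonotone problems were treated with constant or adaptive step-sizes in [11, 20, 21], again under the Lipschitz-type condition. That condition can be avoided by a linesearch [3] or, for monotone bifunctions, by solving a regularized equilibrium problem at each iteration [19].

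More is known in linear spaces. Anh and Hai [2] treated strongly pseudomonotone Hölder continuous bifunctions by splitting methods. Wang et al. [22] treated uniformly continuous variational inequalities by an adaptive method. The results closest to ours are the gap and residual estimates of Chakraborty and Nedić [7] for Popov's method with prescribed step-sizes and Hölder operators; see also [10].

In this paper, we keep the algorithm of [1] unchanged. For each modulus of continuity, we determine exactly which non-increasing step-sizes make it converge on the whole class of solvable pseudomonotone problems described in Section 2. For example, with Hölder exponent $\nu\in(0,1)$ and $\alpha_n=(n+1)^{-p}$, the exact range is
$$\frac{1-\nu}{2}<p\le\frac12 .$$
The main work is a construction, on an arbitrary Hadamard manifold of dimension at least two, of a monotone problem whose iterates travel back and forth along a segment of solutions.

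Section 2 contains the preliminaries and the regularity conditions. Section 3 gives the convergence theorems, the first of which contains [1, Theorem 4.7]. Section 4 proves necessity and states the main result, Theorem 4.2.

## 2. PRELIMINARIES

**2.1. Tools from manifolds.** Let $M$ be a finite dimensional Hadamard manifold with metric $g$ and distance $d$. We use the following standard facts; see [4, 18].

Closed bounded sets are compact. The function $d^2$ is smooth, and $\operatorname{Hess}d^2(p,\cdot)\ge 2g$. If the sectional curvature is at least $-\kappa$ along the geodesic from $p$ to $y$ and $\sqrt\kappa\,d(p,y)\le1$, then $\operatorname{Hess}d^2(p,\cdot)\le4g$ at $y$.

Let $\Gamma$ be a complete geodesic. Its normal exponential map is a diffeomorphism, which gives global Fermi coordinates. The nearest point projection onto $\Gamma$ is nonexpansive and is characterized by orthogonality. The function $d(\cdot,\Gamma)$ is geodesic convex, and it is smooth with unit gradient off $\Gamma$.

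A *flat disc* is a geodesic convex subset isometric to a closed two-dimensional Euclidean disc of positive radius.

Throughout, $K\subseteq M$ is nonempty, closed and geodesic convex.

**Lemma 2.1.** [4, Section 2.2] *Let $h:K\to\mathbb R$ be geodesic convex and lower semicontinuous, $\alpha>0$ and $x\in M$. Then $\alpha h+\frac12d^2(x,\cdot)$ has a unique minimizer $p=\operatorname{prox}_{\alpha h}(x)$ on $K$, and*
$$d^2(p,z)\le d^2(x,z)-d^2(x,p)+2\alpha\{h(z)-h(p)\},\quad\text{for all }z\in K.\tag{2.1}$$

If $x\in K$ and $h$ is $\ell$-Lipschitz, taking $z=x$ gives $d(x,p)\le\alpha\ell$.

**2.2. The problem and the regularity conditions.** Given $f:K\times K\to\mathbb R$, the equilibrium problem is to find $\bar x\in K$ such that
$$f(\bar x,y)\ge0,\quad\text{for all }y\in K.\tag{2.2}$$
Its solution set is denoted by $S$. Every bifunction below is required to satisfy:

- **(C1)** $f(x,x)=0$, and $f(x,\cdot)$ is geodesic convex and lower semicontinuous, for all $x\in K$;
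- **(C2)** $\limsup_{t\downarrow0}f(\exp_xt\exp_x^{-1}y,\,y)\le f(x,y)$ for all $x,y\in K$.

**Definition 2.1.** The bifunction $f$ is called

(a) *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in K$;

(b) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;

(c) *strongly pseudomonotone* if there is $\lambda>0$ such that $f(x,y)\ge0$ implies $f(y,x)\le-\lambda d^2(x,y)$.

Conditions (C1) and (C2) imply geodesic upper sign continuity, by the argument of [1, Remark 2.2]. Hence the following is a special case of [1, Theorem 3.4].

**Theorem 2.1.** [1] *Let $f$ be pseudomonotone. If there are a compact set $C$ and $\tilde y\in K\cap C$ such that $f(x,\tilde y)<0$ for all $x\in K\setminus C$, then $S\ne\emptyset$.*

A *modulus* is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$. It is non-decreasing and subadditive, and $\omega(t)/t$ is non-increasing. We put
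$$\psi(t)=t\omega(t),\qquad\rho(s)=\max\{t\in[0,1]:t\le s\omega(t)\}.$$
For $t\in[0,1]$, the inequalities $t\le\rho(s)$ and $t\le s\omega(t)$ are equivalent. We also write
$$E(x,y,z)=f(x,z)-f(x,y)-f(y,z).$$

**Definition 2.2.** The bifunction $f$ is of *$\omega$-type* if there is $L>0$ such that
$$E(x,y,z)\le L\{\psi(d(x,y))+\psi(d(y,z))\},\quad\text{for all }x,y,z\in K.\tag{2.3}$$

For $\omega(t)=t$, this is the Lipschitz-type condition.

**Remark 2.1.** Let $K$ be compact and $f(x,y)=\Phi(x,y)-\Phi(x,x)+h(y)-h(x)$, where $\Phi$ is of class $C^1$ and $h$ need not be smooth. Let $\omega$ be a modulus of continuity of $\operatorname{grad}_2\Phi$ in its first argument on $K\times K$. Integration along the geodesic from $y$ to $z$ gives $E(x,y,z)\le\omega(d(x,y))d(y,z)$. Since $\omega(a)b\le\psi(a)+\psi(b)$, the bifunction is of $\omega$-type. This covers $C^1$ saddle point problems and Nash games on compact sets.

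As in Nesterov's universal methods [16], we regard a lack of smoothness as an additive error. Define
$$\Delta(s)=\sup_{x,y,z\in K}\{sE(x,y,z)-d^2(x,y)-d^2(y,z)\}\in[0,\infty],\qquad s>0.$$

**Lemma 2.2.** (a) *If (2.3) holds, then $\Delta(s)\le2\rho^2(Ls)$ for small $s$, and $\rho(s)=o(s)$ as $s\downarrow0$.*

(b) *If $K$ is compact and $f$ is continuous, then $\Delta(s)=o(s)$ as $s\downarrow0$.*

*Proof.* (a) Let $s<1/\omega(1)$. Then $s\omega(t)<t$ for all $t>\rho(s)$, and $\rho(s)=s\omega(\rho(s))$ by continuity. Hence $s\psi(t)\le t^2+\rho^2(s)$ for all $t\ge0$. Replacing $s$ by $Ls$ gives the first claim. Also $\rho(s)\le s\omega(1)\to0$, so $\rho(s)/s=\omega(\rho(s))\to0$.

(b) The continuous function $E$ vanishes when $x=y$. By compactness, for each $\varepsilon>0$ there is $C>0$ with $E\le\varepsilon+Cd^2(x,y)$. Thus $\Delta(s)\le\varepsilon s$ for $s\le1/C$. □

## 3. THE ALGORITHM AND CONVERGENCE RESULTS

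**Algorithm 3.1.** [1] Choose $x_0,y_0\in K$ and positive step-sizes $\{\alpha_n\}$. For $n\ge0$:

**Step 1.** Compute $x_{n+1}=\operatorname{prox}_{\alpha_nf(y_n,\cdot)}(x_n)$.

**Step 2.** Compute $y_{n+1}=\operatorname{prox}_{\alpha_{n+1}f(y_n,\cdot)}(x_{n+1})$.

We omit the stopping test $x_{n+1}=y_n=x_n$, after which both sequences stay at a solution. The step-size conditions of [1] are
$$\text{(A1)}:\ \lim_{n\to\infty}\alpha_n=0,\qquad\text{(A2)}:\ \sum_n\alpha_n=\infty.$$
We also consider
$$\text{(B1)}:\ \sum_n\alpha_n^2=\infty,\qquad\text{(B2)}:\ \sum_n\rho^2(L\alpha_n)<\infty\ \text{ for every }L>0.$$
Since $\rho(s)=1$ for $s\ge1/\omega(1)$, (B2) implies (A1). In this section $\{\alpha_n\}$ need not be monotone.

For $n\ge1$, put $a_n=d(x_n,y_n)$, $b_n=d(x_n,y_{n-1})$ and
$$\delta_n=(a_n^2+b_n^2+b_{n+1}^2)^{1/2},\qquad\Delta_n=\Delta(16\alpha_n),\qquad V_n(z)=d^2(x_n,z)+\tfrac12b_n^2.$$
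The next lemma is the estimate of [1, 12, 13] with an error term.

**Lemma 3.1.** *For all $z\in K$ and $n\ge1$,*
$$V_{n+1}(z)\le V_n(z)+2\alpha_nf(y_n,z)-\tfrac14\delta_n^2+\Delta_n.\tag{3.1}$$

*Proof.* Apply (2.1) to $x_{n+1}$ with test point $z$, and to $y_n=\operatorname{prox}_{\alpha_nf(y_{n-1},\cdot)}(x_n)$ with test point $x_{n+1}$. Adding, we obtain
$$d^2(x_{n+1},z)\le d^2(x_n,z)+2\alpha_nf(y_n,z)-a_n^2-b_{n+1}^2+2\alpha_nE(y_{n-1},y_n,x_{n+1}).$$
As $d^2(y_{n-1},y_n)\le2a_n^2+2b_n^2$, the last term is at most $\frac18(2a_n^2+2b_n^2+b_{n+1}^2+\Delta_n)$. Adding $\frac12b_{n+1}^2$ to both sides gives (3.1). □

**Theorem 3.1.** *Let $f$ be strongly pseudomonotone with $\Delta(s)=o(s)$ as $s\downarrow0$. Then (2.2) has a unique solution $\bar x$. If (A1) and (A2) hold, then $x_n\to\bar x$ and $y_n\to\bar x$.*

*Proof.* For existence we argue as in [15]. Fix $\tilde y\in K$. By (C1) and compactness of the unit ball around $\tilde y$, there is $C>0$ with $f(\tilde y,x)\ge-Cd(x,\tilde y)$ whenever $d(x,\tilde y)\ge1$. So $f(x,\tilde y)\ge0$ forces $d(x,\tilde y)\le\max\{1,C/\lambda\}$, and Theorem 2.1 applies. Uniqueness follows from Definition 2.1(c).

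We have $f(y_n,\bar x)\le-\lambda d^2(y_n,\bar x)\le-\frac\lambda2d^2(x_n,\bar x)+\lambda a_n^2$. Once $\lambda\alpha_n\le1/8$, (3.1) therefore gives
$$V_{n+1}(\bar x)\le(1-\lambda\alpha_n)V_n(\bar x)+\Delta_n.$$
Given $\varepsilon>0$, eventually $\Delta_n\le\varepsilon\lambda\alpha_n$, and then $V_{n+1}(\bar x)-\varepsilon\le(1-\lambda\alpha_n)(V_n(\bar x)-\varepsilon)$. By (A2), $\limsup V_n(\bar x)\le\varepsilon$. Thus $x_n\to\bar x$ and $b_n\to0$, so $y_n\to\bar x$. □

Without strong pseudomonotonicity, we need the following test for a cluster point to be a solution.

**Lemma 3.2.** *Let $f$ be pseudomonotone and of $\omega$-type, and let (A1) hold. If $x_n\to p$ and $\delta_n/\alpha_n\to0$ along a subsequence, then $p\in S$.*

*Proof.* All limits are taken along the subsequence, on which also $y_n\to p$. Since $d(x_n,x_{n+1})\le2\delta_n$, (3.1) gives
$$2\alpha_nf(y_n,z)\ge-4\delta_nd(x_n,z)-\delta_n^2-\Delta_n.$$
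By Lemma 2.2(a), it follows that
$$\liminf f(y_n,z)\ge0,\quad\text{for all }z\in K.\tag{3.2}$$

Suppose that $f(p,z)<-c<0$ for some $z\in K$. Put $D=d(p,z)$ and $z_t=\exp_pt\exp_p^{-1}z$. By (C2) and $\psi(t)=o(t)$, we can fix $t\in(0,1/2)$ with $f(z_t,z)\le-c$ and $2L\psi(tD)<ct$. Convexity of $f(z_t,\cdot)$ gives
$$0\le(1-t)f(z_t,p)+tf(z_t,z),\qquad f(z_t,z_{2t})\le\frac t{1-t}f(z_t,z)\le-ct.$$
Hence $f(z_t,p)>0$. By lower semicontinuity $f(z_t,y_n)>0$ for large $n$, and then $f(y_n,z_t)\le0$ by pseudomonotonicity. Applying (2.3) to $(y_n,z_t,z_{2t})$, we get
$$\limsup f(y_n,z_{2t})\le-ct+2L\psi(tD)<0,$$
which contradicts (3.2). □

**Theorem 3.2.** *Let $f$ be pseudomonotone and of $\omega$-type, let $S\ne\emptyset$, and let (B1) hold.*

(a) *If (B2) holds, then $\{x_n\}$ and $\{y_n\}$ converge to the same point of $S$.*

(b) *If (A1) holds and $\{x_n\}$ is bounded, then $d(x_n,S)\to0$ and $d(y_n,S)\to0$.*

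*Proof.* For $z\in S$ we have $f(y_n,z)\le0$, so
$$V_{n+1}(z)\le V_n(z)-\tfrac14\delta_n^2+\Delta_n.\tag{3.3}$$

(a) By Lemma 2.2(a), a tail of $\sum\Delta_n$ converges. Hence $V_n(z)$ converges for each $z\in S$, the sequence $\{x_n\}$ is bounded, and $\sum\delta_n^2<\infty$. By (B1), $\liminf\delta_n/\alpha_n=0$. Lemma 3.2 now gives a subsequence along which $x_n\to p\in S$ and $b_n\to0$. The limit of $V_n(p)$ is therefore zero, which proves (a).

(b) Put $W_n=\inf_{z\in S}V_n(z)$, so that $W_{n+1}\le W_n-\frac14\delta_n^2+\Delta_n$. Fix $\varepsilon>0$. There are $c>0$ and $N$ such that $\delta_n\ge c\alpha_n$ whenever $n\ge N$ and $W_n\ge\varepsilon$. Otherwise, boundedness and Lemma 3.2 would give a subsequence with both $W_n\ge\varepsilon$ and $W_n\to0$.

Since $\Delta_n=o(\alpha_n^2)$, we may assume that $\Delta_n\le\min\{\varepsilon,c^2\alpha_n^2/8\}$ for $n\ge N$. For such $n$, $W_n\ge\varepsilon$ implies $W_{n+1}\le W_n-c^2\alpha_n^2/8$, while $W_n<\varepsilon$ implies $W_{n+1}<2\varepsilon$. By (B1), $W_n<\varepsilon$ for some $n\ge N$, and all later terms are below $2\varepsilon$. Thus $W_n\to0$. □

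## 4. NECESSITY OF THE STEP-SIZE CONDITIONS

Condition (B1) and the rotation example below are classical for products of resolvents [6].

Multiplying $d$ by a constant and $f$ by its square leaves the iterates unchanged, and preserves convexity, monotonicity and $\omega$-type. We may therefore rescale the metric freely.

**Proposition 4.1.** *Suppose that $M$ contains a flat disc $K$ and (B1) fails. Then there are a continuous monotone bifunction on $K$, of $\omega$-type for every $\omega$, and initial points such that $\{x_n\}$ stays away from the unique solution.*

*Proof.* Identify $K$ with the unit disc of $\mathbb C$. Let $f(x,y)=\varepsilon\langle ix,y\rangle$, where $\varepsilon>0$ is so small that $\beta_n=\varepsilon\alpha_n$ satisfies $\sum\beta_n^2\le1/25$. This bifunction is monotone and $S=\{0\}$. It is of Lipschitz type on a bounded set, hence of $\omega$-type.

Take $x_0=y_0=1/2$. Without the constraint, the iteration is $x_{n+1}=x_n-i\beta_ny_n$, $y_{n+1}=x_{n+1}-i\beta_{n+1}y_n$. If $|y_k|\le1$ for all $k\le n$, then for these $k$ we have $|x_k-y_k|\le\beta_k$ and
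$$\big||x_{k+1}|^2-|x_k|^2\big|=\big|\beta_k^2|y_k|^2-2\beta_k\langle iy_k,x_k-y_k\rangle\big|\le3\beta_k^2.$$
Thus $0.13\le|x_{n+1}|^2\le0.37$ and $|y_{n+1}|<1$. By induction, the constraint is never active and these bounds always hold. □

We turn to (B2). We shall make the iterates jump across a geodesic of solutions at distances $A_n\le\rho(L\alpha_n)$. Each jump is accompanied by a drift along the geodesic, whose direction depends on the scale $A_n$. A general manifold has no non-constant affine functions, so the jumps are produced by distance functions to nearby geodesics.

Let $\dim M\ge2$, let $\gamma:\mathbb R\to M$ be a unit speed geodesic with image $\Gamma$, and put $o=\gamma(0)$. After rescaling, the sectional curvature on the ball $\mathbb B(o,20)$ lies in $[-\kappa,0]$, where $\kappa=10^{-6}$. Let $K$ be the closed ball with centre $o$ and radius $5$.

Write $r(x)=d(x,\Gamma)$, and let $\gamma(\sigma(x))$ be the projection of $x$ onto $\Gamma$. The smooth function $d^2(x,z)-(\sigma(x)-\sigma(z))^2$ is non-negative and vanishes on $\Gamma\times\Gamma$. Hence there is $C_0\ge1$ such that
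$$0\le d^2(x,z)-(\sigma(x)-\sigma(z))^2\le C_0\{r^2(x)+r^2(z)\},\quad\text{for all }x,z\in K.\tag{4.1}$$

For $x\in K\setminus\Gamma$, let $\eta$ be the unit speed geodesic with $\eta(-r(x))=x$ and $\eta(0)=\gamma(\sigma(x))$. Let $T$ be the parallel field along $\eta$ with $T(0)=\dot\gamma(\sigma(x))$. For $a\in[0,1/2]$, let $H(x,a)$ be the image of the complete geodesic
$$h_a(t)=\exp_{\eta(a)}tT(a),\qquad t\in\mathbb R.$$

**Lemma 4.1.** *Let $H=H(x,a)$, $y\in K$ and $D=d(x,y)$.*

(a) *We have $a\le r\le2a$ on $H\cap K$, and $\sigma(H\cap K)\supseteq[-1,1]$.*

(b) *We have $d(x,H)=r(x)+a$ and $d(y,H)\le r(y)+a+\kappa aD^2$.*

(c) *We have*
$$0\le d(y,H)-d(x,H)-\langle\operatorname{grad}r(x),\exp_x^{-1}y\rangle\le\min\{2D,D^2/r(x)\}.$$

*Proof.* For $\tau\in[0,a]$, the Jacobi field $J(t)=\partial_\tau h_\tau(t)$ satisfies $\|J(0)\|=1$, $J'(0)=0$ and $\|J''\|\le\kappa\|J\|$ for $|t|\le11$. Hence $\|J(t)\|\le\cosh(\sqrt\kappa\,t)\le1+\kappa t^2$. Integrating in $\tau$, we get
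$$d\big(h_a(t),\gamma(\sigma(x)+t)\big)\le a(1+\kappa t^2)\le2a,\qquad|t|\le11.\tag{4.2}$$

(a) Every point of $H\cap K$ has parameter $|t|\le11$, so $r\le2a$ there. For $a>0$, the convex function $r\circ h_a$ has value $a$ and derivative $0$ at $t=0$, because $T\perp\dot\eta$. Thus $r\ge a$ on $H$. By (4.2), $\sigma(h_a(-11))\le-5$ and $\sigma(h_a(11))\ge5$. So each value in $[-1,1]$ is attained at a point of $H$ with $r\le2a$, and such a point lies in $K$.

(b) The equality holds because $\eta$ meets $H$ orthogonally. For the inequality, use the triangle inequality and (4.2) with $t=\sigma(y)-\sigma(x)$, noting that $|t|\le D\le10$.

(c) At $x$, both $d(\cdot,H)$ and $d(\cdot,\eta(a))$ have value $\ell=r(x)+a$ and gradient $\operatorname{grad}r(x)$. Convexity gives the lower bound, and the upper bound $2D$ is clear. Put $e=\langle\operatorname{grad}r(x),\exp_x^{-1}y\rangle$. The Hessian bound gives $d^2(y,\eta(a))\le\ell^2+2\ell e+2D^2$. Therefore
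$$d(y,H)\le d(y,\eta(a))\le\frac{d^2(y,\eta(a))+\ell^2}{2\ell}\le\ell+e+\frac{D^2}{r(x)}.\qquad\square$$

**Theorem 4.1.** *Let $M$ be any Hadamard manifold of dimension at least two, $\omega$ a modulus, and $\{\alpha_n\}$ a non-increasing positive sequence for which (B2) fails. Then there are a continuous monotone bifunction of $\omega$-type on a closed ball of $M$, with $S\neq\emptyset$, and initial points such that $\{x_n\}$ does not converge.*

*Proof.* We use the ball $K$ and the notation above.

**Step 1: the amplitudes.** Choose $L$ such that $\rho_n=\rho(L\alpha_n)$ satisfies $\sum\rho_n^2=\infty$. The numbers $\rho_n$ are non-increasing, hence all positive. Put
$$c=256\,C_0L,\qquad A_n=\varepsilon\rho_n\Big(1+\sum_{k\le n}\rho_k^2\Big)^{-1/2},$$
where $\varepsilon\in(0,1)$ is so small that
$$A_0\le\tfrac1{26},\qquad4C_0A_0^2\le\tfrac1{50},\qquad56\,c\,\alpha_0\,\omega(A_0)\le\tfrac12.\tag{4.3}$$
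Then $A_n$ decreases strictly to $0$, and $\sum A_n^2=\infty$ by the Abel–Dini theorem. Since $A_n\le\rho_n$,
$$c\,\alpha_n\omega(A_n)\ge256\,C_0A_n.\tag{4.4}$$

Choose integers $0=i_0\le j_0<i_1\le j_1<\cdots$ with
$$\sum_{n=i_k}^{j_k}A_n^2>1,\qquad\omega(A_{i_{k+1}})\le\tfrac1{32}\omega(A_{j_k}).\tag{4.5}$$
Let $U$ be the union of the intervals $(A_{i_{k+1}},A_{i_k}]$ over even $k$. Set
$$\omega_+(t)=\int_{U\cap[0,t]}d\omega,\qquad\omega_-=\omega-\omega_+,\qquad\Psi_\pm(t)=\int_0^t\omega_\pm(\tau)\,d\tau,\qquad\Psi=\Psi_++\Psi_-.$$
The functions $\omega_\pm$ are non-decreasing and have modulus of continuity $\omega$. In particular, $\Psi_\pm$ are convex. Concavity of $\omega$ gives $\psi/2\le\Psi\le\psi$.

If $k$ is even and $i_k\le n\le j_k$, then $\Psi_-(A_n)\le A_n\omega(A_{i_{k+1}})\le\Psi(A_n)/16$. For odd $k$, the same bound holds for $\Psi_+$. Thus the numbers $m_n=(\Psi_+(A_n)-\Psi_-(A_n))/\Psi(A_n)\in[-1,1]$ satisfy
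$$(-1)^km_n\ge\tfrac78,\qquad i_k\le n\le j_k.\tag{4.6}$$

**Step 2: the bifunction.** Put $p_\pm=\gamma(\pm1)$ and $w_\pm=37-d^2(\cdot,p_\pm)$, so that $1\le w_\pm\le37$ on $K$. Define
$$G(x)=\sum_\pm w_\pm(x)\,\omega_\pm(r(x)),$$
$$q_x(y)=\sum_\pm\Psi_\pm(r(x))\,d^2(y,p_\pm)-74\kappa\,\Psi(r(x))\,d^2(x,y).$$
Then $\omega(r(x))\le G(x)\le37\omega(r(x))$. Also $q_x$ is geodesic convex on $K$, since its Hessian is at least $(2-296\kappa)\Psi(r(x))g$.

Let $\mu:(0,\infty)\to[0,1/2]$ be a continuous function with $\mu(t)\le t$, to be chosen in Step 4. Put $H_x=H(x,\mu(r(x)))$ and
$$f(x,y)=c\,\big\{G(x)[d(y,H_x)-d(x,H_x)]+q_x(y)-q_x(x)\big\},\qquad x\notin\Gamma.\tag{4.7}$$
For $x\in\Gamma$ put $f(x,y)=0$, so that $\Gamma\cap K\subseteq S$. Condition (C1) holds. The bifunction is continuous for $x\notin\Gamma$, and $f(x,y)=O(\omega(r(x)))$ uniformly in $y$. So $f$ is continuous on $K\times K$, and (C2) holds.

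We have $\kappa\mu(r(x))G(x)\le74\kappa\Psi(r(x))$. For $x\notin\Gamma$, Lemma 4.1(b) and convexity of $\Psi_\pm$ therefore give
$$\begin{aligned}\frac{f(x,y)}c&\le G(x)[r(y)-r(x)]+\sum_\pm\Psi_\pm(r(x))[w_\pm(x)-w_\pm(y)]\\&\le\sum_\pm\big[w_\pm(x)\Psi_\pm(r(y))-w_\pm(y)\Psi_\pm(r(x))\big].\end{aligned}$$
The final bound also holds for $x\in\Gamma$. It is antisymmetric in $(x,y)$, so $f$ is monotone.

**Step 3: $f$ is of $\omega$-type.** For $t>0$ and $D\ge0$,
$$\omega(t)\min\{1,D/t\}\le\omega(D).\tag{4.8}$$
Moreover, $D^2=O(\psi(D))$ for $D\le10$. Use Fermi coordinates $x=(\sigma,v)$, in which $r(x)=|v|$. On $K$, the coordinate distance is comparable with $d$, and $\exp_x^{-1}y=y-x+O(d^2(x,y))$. Lemma 4.1(c), (4.8) and Taylor's formula for $q_x$ give, uniformly on $K\times K$,
$$f(x,y)=\xi(x)\cdot(y-x)+O\big(\psi(d(x,y))\big),$$
where $\xi=0$ on $\Gamma$ and, with $\nabla$ denoting the coordinate gradient,
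$$\xi(x)=c\sum_\pm\Big[w_\pm(x)\,\omega_\pm(|v|)\Big(0,\frac v{|v|}\Big)-\Psi_\pm(|v|)\,\nabla w_\pm(x)\Big].$$

Since $\big|v/|v|-v'/|v'|\big|\le2\min\{1,|v-v'|/|v|\}$, (4.8) shows that the maps $v\mapsto\omega_\pm(|v|)v/|v|$ have modulus of continuity $3\omega$. The other factors in $\xi$ are Lipschitz on $K$. Hence $|\xi(x)-\xi(y)|=O(\omega(d(x,y)))$.

The linear terms contribute $(\xi(x)-\xi(y))\cdot(z-y)$ to $E(x,y,z)$. Now (2.3), with some constant, follows from $\omega(a)b\le\psi(a)+\psi(b)$ and $\psi(a+b)\le4\psi(a)+4\psi(b)$.

**Step 4: the choice of $\mu$.** We construct the iterates and the values $\mu(A_n)$ together, so that
$$r(y_n)=A_n,\qquad r(x_n)\le2A_n,\qquad|\sigma_n|\le3,\quad\text{where }\sigma_n=\sigma(x_n).\tag{4.9}$$
This is legitimate because $f(y_n,\cdot)$ depends on $\mu$ only through $\mu(A_n)$, and the $A_n$ are distinct. Start with $x_0=y_0$, where $\sigma(x_0)=0$ and $r(x_0)=A_0$.

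Assume (4.9) for $n$, and write $G=G(y_n)$ and $q=q_{y_n}$. For a trial value $a\in[0,A_{n+1}]$, put $H=H(y_n,a)$ and
$$\varphi_a=c\{G\,d(\cdot,H)+q\},\qquad x^a=\operatorname{prox}_{\alpha_n\varphi_a}(x_n),\qquad y^a=\operatorname{prox}_{\alpha_{n+1}\varphi_a}(x^a).$$
On $K$ we have $\|\operatorname{grad}q\|\le13\Psi(A_n)\le G/2$, so $\varphi_a$ is $56c\,\omega(A_n)$-Lipschitz. By (4.3), each of the two steps has length at most $1/2$. Thus $x^a$ and $y^a$ are interior points of $K$.

We claim that both lie on $H$. Suppose that an interior point $z=\operatorname{prox}_{\alpha\varphi_a}(x)$ is not on $H$, and let $e$ be the gradient of $d(\cdot,H)$ at $z$. Then $\exp_z^{-1}x=\alpha c(Ge+\operatorname{grad}q(z))$, and convexity gives
$$d(x,H)\ge d(z,H)+\langle e,\exp_z^{-1}x\rangle>\alpha cG/2.$$
However, Lemma 4.1(b) and (4.4) give $d(x_n,H)\le4A_n\le\alpha_ncG/2$. Hence $x^a\in H$. Then $d(x^a,H)=0$, so also $y^a\in H$.

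By Lemma 4.1(a), $a\le r(y^a)\le2a$. The points $x^a$ and $y^a$ depend continuously on $a$, being unique minimizers of jointly continuous functions on a compact set. So there is $\mu_n\in[0,A_{n+1}]$ with $r(y^{\mu_n})=A_{n+1}$. Set
$$\mu(A_n)=\mu_n,\qquad x_{n+1}=x^{\mu_n},\qquad y_{n+1}=y^{\mu_n}.$$
Then $r(x_{n+1})\le2\mu_n\le2A_{n+1}$.

It remains to bound $\sigma_{n+1}$. For $u\in[-1,1]$, Lemma 4.1(a) provides $z\in H(y_n,\mu_n)\cap K$ with $\sigma(z)=u$ and $r(z)\le2A_n$. Both $z$ and $x_{n+1}$ lie on $H(y_n,\mu_n)$. Hence (2.1) and (4.1) give
$$(\sigma_{n+1}-u)^2\le(\sigma_n-u)^2+8C_0A_n^2+2c\alpha_n\{q(z)-q(x_{n+1})\}.$$
Since $\sum_\pm\Psi_\pm(A_n)(t\mp1)^2=\Psi(A_n)(t^2-2m_nt+1)$, (4.1) also gives
$$\frac{q(z)-q(x_{n+1})}{\Psi(A_n)}\le(u-\sigma_{n+1})(u+\sigma_{n+1}-2m_n)+4C_0A_n^2+7400\kappa.$$
The last two terms add up to less than $1/32$. Put $B_n=2c\alpha_n\Psi(A_n)$. By (4.4), $B_n\ge256C_0A_n^2$, and therefore
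$$(\sigma_{n+1}-u)^2\le(\sigma_n-u)^2+B_n\Big\{(u-\sigma_{n+1})(u+\sigma_{n+1}-2m_n)+\frac1{16}\Big\}.\tag{4.10}$$
If $|\sigma_{n+1}|>3$, the expression in braces is negative for $u=0$. This gives $|\sigma_{n+1}|\le|\sigma_n|\le3$, a contradiction. So (4.9) holds for $n+1$.

Finally, extend $\mu$ linearly between consecutive $A_n$, and by a constant on $[A_0,\infty)$. It has the properties required in Step 2, and the constructed sequences are those of Algorithm 3.1 for (4.7).

**Step 5: oscillation.** Let $k$ be even, and suppose that $\sigma_{n+1}\le1/2$ for all $n\in[i_k,j_k]$. By (4.6), $(1-\sigma_{n+1})(1+\sigma_{n+1}-2m_n)\le-1/8$ for these $n$. Taking $u=1$ in (4.10), we get
$$(\sigma_{n+1}-1)^2\le(\sigma_n-1)^2-\frac{B_n}{16}\le(\sigma_n-1)^2-16A_n^2.$$
By (4.5), the total decrease exceeds $16\ge(\sigma_{i_k}-1)^2$, which is impossible. Thus $\sigma_n>1/2$ infinitely often. The same argument with odd $k$ and $u=-1$ shows that $\sigma_n<-1/2$ infinitely often. Hence $\{x_n\}$ does not converge. □

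We can now state the main result.

**Theorem 4.2.** *Let $\omega$ be a modulus, $\{\alpha_n\}$ a non-increasing positive sequence, and $M_0$ a Hadamard manifold containing a flat disc, for example $\mathbb R^2$. For bifunctions satisfying (C1), (C2) and $S\ne\emptyset$, the following are equivalent.*

(i) *On every Hadamard manifold, for every pseudomonotone bifunction of $\omega$-type and all initial points, both sequences of Algorithm 3.1 converge to the same solution.*

(ii) *For every continuous monotone bifunction of $\omega$-type on a compact geodesic convex subset of $M_0$ and all initial points, $\{x_n\}$ converges to a solution.*

(iii) *Conditions (B1) and (B2) hold.*

*Proof.* Clearly (i) implies (ii). Proposition 4.1 and Theorem 4.1 show that (ii) implies (iii). Theorem 3.2(a) shows that (iii) implies (i). □

Call a non-increasing positive sequence *admissible for $\omega$* if it has these equivalent properties.

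**Corollary 4.1.** (a) *For $\omega(t)=t$, admissibility means (B1) and $\alpha_n\to0$.*

(b) *If $\omega(t)=t\log(1/t)$ near $0$, it means (B1) and $\alpha_n\log n\to0$.*

(c) *If $\omega(t)=t^\nu$ near $0$, with $0<\nu<1$, it means (B1) and $\sum\alpha_n^{2/(1-\nu)}<\infty$.*

(d) *The sequence $\alpha_n=(n+1)^{-1/2}$ is admissible for $\omega$ if and only if $\int_0^1\omega^2(t)\,dt/t<\infty$.*

(e) *Every modulus has an admissible sequence, but no sequence is admissible for all moduli.*

*Proof.* In (a), (b) and (c), for small $s$ the value $\rho(s)$ is $0$, $e^{-1/s}$ and $s^{1/(1-\nu)}$, respectively. This proves (a), (c) and sufficiency in (b). If the non-increasing sequence $e^{-2/(L\alpha_n)}$ is summable, it is eventually at most $1/n$, so that $\alpha_n\log n\le2/L$. As $L$ is arbitrary, (b) follows.

For (d), note that
$$\sum_n\rho^2(L\alpha_n)=\int_0^12t\,\#\{n:t\le L\alpha_n\omega(t)\}\,dt=\int_0^12t\Big\lfloor\frac{L^2\omega^2(t)}{t^2}\Big\rfloor dt.$$

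For (e), use $\rho(s)=o(s)$ to choose $s_k\downarrow0$ with $s_k\le1$ and $\rho(ks_k)\le2^{-k}s_k$. Repeating each $s_k$ exactly $\lceil s_k^{-2}\rceil$ times gives an admissible sequence.

Conversely, let a non-increasing sequence satisfy (B1). Put $\theta_n=(1+\sum_{k\le n}\alpha_k^2)^{-1/2}$ and $t_n=\alpha_n\theta_n\le1$. Both sequences decrease to $0$, and $\sum t_n^2=\infty$. The function $\omega(t)=\inf_k\{\theta_k+t/t_k\}$ is a modulus with $\omega(t_n)\ge\theta_n$. For this modulus $\rho(\alpha_n)\ge t_n$, so (B2) fails. □

**Remark 4.1.** (a) By Lemma 2.2, Theorem 3.1 contains [1, Theorem 4.7]. It also shows that the Lipschitz-type condition there is superfluous for continuous bifunctions on compact sets.

(b) Theorem 3.2(a) weakens both strong pseudomonotonicity and the Lipschitz-type condition. In return it needs (B1) and (B2) instead of (A1) and (A2), and Theorem 4.2 shows that this is unavoidable. In contrast with [3, 19], it uses neither a linesearch nor a resolvent.

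(c) The exponent $2/(1-\nu)$ already arises in upper estimates for Hölder variational inequalities in linear spaces [7, 10]. Theorem 4.1 shows that it is a true threshold for convergence of the iterates in equilibrium problems, whatever the curvature. To our knowledge, Theorems 4.1 and 4.2 are new even in $\mathbb R^2$.

(d) We have proved the necessity of (B2) only for non-increasing step-sizes, which is the standing assumption of [1], and that of (B1) only on manifolds containing a flat disc. The bifunction (4.7) is not affine in its second argument, so we do not claim that (B2) is necessary within the smaller class of variational inequalities.
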